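\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mfM}{\mathfrak{M}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Grade of Membership Analysis:\\
Sharp Limits for Identifying and Estimating Individual Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
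\maketitle

\begin{abstract}
Grade of membership (GoM) analysis scores an individual by the expectation of a hidden state given $J$ categorical responses. We determine how well this score can be recovered when the distribution of the state is unspecified.

The score of a complete response pattern is not identifiable. For measurements in general position we find its ambiguity up to a factor polynomial in $J$. The ambiguity is exponentially small, and it is governed by an extremal ellipse inscribed in the state space.

We then estimate scores from $N$ individuals, when both the supporting subspace and the mixing distribution are unknown. For regular models of dimension $K\ge3$ and $\log N\le cJ/\log^2J$, the minimax regret is
\[
\frac JN+\min\Big\{1,\ \frac{J^{(K-1)/2}}{N}
\log^{(K+1)/2}\Big(e+\frac{N}{J^{(K-1)/2}}\Big)\Big\}
\]
up to a factor of order $(\log\log N)^2$.

\smallskip\noindent
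{\em {\bf Keywords:} Grade of membership analysis, latent structure analysis, empirical Bayes, partial identification, minimax regret.}

\smallskip\noindent
{\em {\bf AMS subject classifications:} Primary 62C12; secondary 62H12, 41A10.}
\end{abstract}

%=======================================================================
\section{Introduction}

Grade of membership (GoM) analysis \cite{WC} explains $J$ categorical measurements $X=(X_1,\dots,X_J)$ by a hidden vector $G$ of $K$ grades, on which the response probabilities depend linearly. Kovtun, Akushevich, Manton and Tolley \cite{KAMT} gave the method a nonparametric foundation. They stressed that its purpose is inference about individuals. Their \emph{General GoM Problem} asks for the scores $\E(G\mid X)$, with no parametric assumption on the law of $G$.

The main system of equations of \cite{KAMT} yields a score only after some of the individual's responses have been set aside. In the sequel \cite{LLS}, the score of a complete pattern is approximated by an average of such partial scores. This leaves open what the data say about the score that was originally asked for. The rate of convergence of estimated scores, and the exact conditions under which conditional variances are determined, are also stated as open in \cite{KAMT}.

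We have two main results.

Theorem \ref{th:amb} concerns identification. Two populations may have the same distribution of responses and different scores. We show that the largest possible mean difference equals, up to a factor polynomial in $J$, an explicit number $\kappa\le2^{-J}$, which is a maximum over the ellipses inscribed in the state space. Nearly the worst pair of populations sits on two interlaced polygons on the best ellipse.

Theorem \ref{th:main} concerns estimation. It gives the minimax regret of estimated scores as a function of $J$ and the sample size $N$. The upper and lower bounds differ by a factor of order $(\log\log N)^2$ for $K\ge3$, and by a further $\log N$ for $K=2$. As a consequence, the regret vanishes exactly when
\[
N\big/\max\{J,\ J^{(K-1)/2}\}\to\infty .
\]
The two terms are the costs of learning the supporting subspace and of learning the mixing distribution.

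The link between the two problems is the main system itself. Although it has no unique solution for complete patterns, a simple iteration, stopped in time, comes exponentially close to the true one (theorem \ref{th:iter}). Along the way we settle the question about variances (proposition \ref{prop:exact}).

Other work on GoM scores assumes a parametric law for $G$ \cite{EFJ}, or treats the grades as fixed parameters and assumes that pure individuals exist \cite{CG,CHG}. Identifiable features of the mixing distribution are studied in \cite{KAY}. For identical binary measurements, non-identifiability of the score goes back to Robbins \cite{Rob}; see \cite{LY} for a recent quantitative treatment. Chebyshev approximation on an interval was used to bound identified sets in panel logit models in \cite{DDL}. For multidimensional models with a nonlinear link, Cui and Xu \cite{CX} bound the ambiguity of the item parameters by $\exp(-c\log^2J)$. We know of no earlier sharp exponent for a multidimensional state.

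Bounds on regret are well developed for Gaussian and Poisson observations \cite{JZ,PW,CW}. We follow Jiang and Zhang \cite{JZ} in bounding regret by Hellinger distance, and Chen and Wu \cite{CW} in doing so through a weighted Bernstein inequality. Those arguments start from an exact formula for the score in terms of the observed density. The GoM model has no such formula, in general it has no low-dimensional sufficient statistic, and its likelihood is unknown. We therefore prove a Bernstein inequality directly on the set of response patterns.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and state the problem. Section \ref{sec:ident} treats identification. Section \ref{sec:system} solves the main system approximately and shows that the solution is stable. Section \ref{sec:proc} constructs the estimator, and section \ref{sec:lower} proves the lower bounds.

%=======================================================================
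\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Measurement $j\in[1..J]$ has outcomes $[1..L_j]$, with $L_j\ge2$. We write $|L|=\sum_jL_j$, and $\mcL$ is the set of complete patterns $\ell=(\ell_1,\dots,\ell_J)$. A vector $z\in\C^{|L|}$ consists of blocks $z_j\in\C^{L_j}$. The set $\mathbb S^L$ consists of the vectors all of whose blocks are probability vectors. Expectation is $\E$, the Euclidean norm is $|\cdot|$, and the Hellinger distance is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

We put $d=K-1\ge1$. Positive constants $c,C$ may change from line to line, and never depend on $J$ or $N$.

A random variable $W$ is \emph{subgaussian} if $\E e^{|W|^2/C}\le2$. This property is preserved by sums of boundedly many terms and by conditional expectation. Truncating $W$ at $C\sqrt n$ gives
\begin{equation}\label{eq:trunc}
\E(|W|^2\psi)\le Cn(\E\psi+e^{-n})\qquad(0\le\psi\le1,\ n\ge1).
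\end{equation}
For distributions $P,P'$ on $\mcL$ and $0\le\psi\le T$, treating the set $\{P>2P'\}$ separately gives
\begin{equation}\label{eq:change}
\sum P\psi\le2\sum\min(P,P')\psi+12\,TH^2(P,P').
\end{equation}

\subsection{Quoted results}

Besides textbook facts, we use three results.

\begin{enumerate}
\item[(Q1)] (Ohsawa and Takegoshi \cite{OT}.) Let $\mathcal D\subset\C^{d+1}$ be a bounded pseudoconvex domain. Every square integrable holomorphic function on a hyperplane section of $\mathcal D$ has a holomorphic extension to $\mathcal D$ whose $L^2$ norm is at most $C$ times its own. The constant depends only on $d$ and the diameter of $\mathcal D$.

\item[(Q2)] (Le Cam, Birg\'e; see \cite{Bir}.) There is an absolute constant $C_0$ with the following property. Let $D\ge1$ and $N\eta^2\ge C_0D$. Let $S$ be a finite set of distributions with at most $e^{Dx^2}$ points in every Hellinger ball of radius $x\eta$, for all $x\ge2$. Then some estimator $\hat P\in S$, based on $N$ independent observations from an arbitrary $P$, satisfies $\E H^2(P,\hat P)\le C_0(H^2(P,S)+\eta^2)$.

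\item[(Q3)] (Derriennic \cite{Der}.) Let $y$ be uniform on $[0,1]$, and let $k$ be binomial $(n,y)$ given $y$. The map $f\mapsto\E(f(y)\mid k)$ takes the orthonormal Legendre polynomials to orthogonal functions. For degree $i\le n$ the image has squared norm $\prod_{a=1}^i\frac{n+1-a}{n+1+a}$.
\end{enumerate}

%=======================================================================
\section{The Problem}\label{sec:problem}

An individual is described by a vector $\beta\in\mathbb S^L$ of response probabilities, drawn from a mixing distribution $\mu$. The model of \cite{KAMT} consists of two assumptions.

\begin{enumerate}
\item[(G1)] Given $\beta$, the pattern $X$ has distribution $p_\beta(\ell)=\prod_j\beta_{j\ell_j}$.
\item[(G2)] The measure $\mu$ is supported by an affine plane of dimension $d=K-1$.
\end{enumerate}

The observable distribution and the \emph{score} are
\[
M_\mu=\int p_\beta\,\mu(d\beta),\qquad s_\mu(\ell)=\E_\mu(\beta\mid X=\ell).
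\]
Grades of membership are affine coordinates on the plane. Thus $s_\mu$ is $\E(G\mid X)$ written without reference to a basis.

Let $Y\in\R^{|L|}$ be the vector of indicators of the events $X_j=l$. By Hoeffding's inequality, for every orthogonal projection $\Pi$ of rank $d$,
\begin{equation}\label{eq:hoeff}
|\Pi(Y-\beta)|\ \text{ is subgaussian given }\beta .
\end{equation}

For the identification problem we fix a \emph{state space}, that is, a compact convex set $\Omega\subseteq\mathbb S^L$ of dimension $d$. It may be the simplex spanned by $K$ pure types. It may also be the whole section of $\mathbb S^L$ by the plane, which is identifiable under the conditions of \cite{KAMT,LLS}. The \emph{ambiguity} of a real function $u$ on $\Omega$ is
\[
\Delta(u)=\sup\ \sum_{\ell\in\mcL}M_\mu(\ell)\,
\big|\E_\mu(u(\beta)\mid X=\ell)-\E_{\mu'}(u(\beta)\mid X=\ell)\big| .
\]
The supremum is over all $\mu,\mu'$ on $\Omega$ with $M_\mu=M_{\mu'}$.

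For the estimation problem the plane is unknown. Fix $\varepsilon>0$, and let $\mfM$ be the class of all $\mu$ that satisfy (G2) and the following regularity condition.

\begin{enumerate}
\item[(R)] All $\beta_{jl}\ge\varepsilon$ almost surely, and the covariance matrix of $\beta$ has $d$ eigenvalues that are at least $\varepsilon J$.
\end{enumerate}

No smoothness of $\mu$ is required, and there need be no pure individuals. From $N\ge2$ independent patterns we construct a rule $\hat s$ and apply it to a new individual $(\beta,X)$. The \emph{minimax regret} is
\[
R=\inf_{\hat s}\sup_{\mu\in\mfM}\E|\hat s(X)-s_\mu(X)|^2 .
\]
The expectation here equals the excess of $\E|\hat s(X)-\beta|^2$ over the Bayes risk $\E|s_\mu(X)-\beta|^2$. By \eqref{eq:hoeff} the Bayes risk is at most a constant. To measure errors in grades on the unit scale, divide by $J$.

%=======================================================================
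\section{Identifiability of scores}\label{sec:ident}

Let $\mcK$ be the set of $z\in\C^{|L|}$ for which some ellipse
\begin{equation}\label{eq:ellipse}
\beta(\theta)=\beta^0+ze^{i\theta}+\bar ze^{-i\theta},\qquad\theta\in\R,
\end{equation}
lies in $\Omega$. Segments count as ellipses. The set $\mcK$ is compact, convex, and invariant under multiplication by $e^{i\theta}$. Put
\[
\kappa=\max_{z\in\mcK}\prod_{j=1}^J\|z_j\|_1 .
\]
Since $2|z_{jl}|\le\beta^0_{jl}$, we have $\|z_j\|_1\le\frac12$ on $\mcK$. Hence $\kappa\le2^{-J}$.

Given an ellipse, an integer $n\ge1$ and a phase $\theta_0$, let $\mu_+$ give mass $1/n$ to each point $\beta(\theta_0+2\pi k/n)$, $k\in[1..n]$. Define $\mu_-$ in the same way with phase $\theta_0+\pi/n$. If $F(\beta(\theta))$ is a real trigonometric polynomial of degree at most $n$, with coefficient $a$ at $e^{in\theta}$, then
\begin{equation}\label{eq:polygon}
\int F\,d(\mu_+-\mu_-)=4\re(ae^{in\theta_0}).
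\end{equation}

\subsection{Exact identifiability}

\begin{proposition}\label{prop:exact}
Let $S\subseteq[1..J]$ and $q\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $\mu$ on $\Omega$, the moments of $\beta$ of order at most $q$, conditional on $(X_j)_{j\in S}$, are determined by $M_\mu$.
\item[(b)] Every real $z\neq0$ parallel to $\Omega$ has $z_j\ne0$ for at least $q$ indices $j\notin S$.
\end{enumerate}
The conditional variances are determined for all $\mu$ if and only if (b) holds with $q=2$.
\end{proposition}

\begin{proof}
Assume (b). After deleting $S$ and fewer than $q$ other blocks, the remaining blocks still determine a point of the plane. So every affine function on the plane is an affine combination of their entries. By induction on the degree, every polynomial of degree $i\le q$ is a linear combination of products $\prod_{j\in T}\beta_{j\ell_j}$ with $T\cap S=\varnothing$ and $|T|\le i$. Multiplying by $\prod_{j\in S}\beta_{j\ell_j}$ and integrating gives a combination of marginal probabilities of $M_\mu$. This proves (a).

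Suppose that $z$ violates (b) and has $a$ nonzero blocks in $S$. Take a short segment \eqref{eq:ellipse} in direction $z$, with $n=a+q$ and $\theta_0=0$. Every $p_\beta(\ell)$ has degree less than $n$ on it, so $M_{\mu_+}=M_{\mu_-}$. Choose outcomes for which $\prod_{j\in S}\beta_{j\ell_j}$ has degree exactly $a$, and an affine $u$ that is not constant on the segment. By \eqref{eq:polygon}, the conditional moments of $u$ agree below order $q$ and differ at order $q$. For $q=2$ this means that the variances differ.
\end{proof}

Taking $S=[1..J]$ shows that scores of complete patterns are not identifiable on any state space. To measure the failure we need some approximation theory.

\subsection{Polynomials on the state space}

By John's theorem we may choose affine coordinates $y\in\R^d$ in which $\Omega$ contains the unit ball and lies in the concentric ball of radius $d$. Then $\mcK$ becomes a subset of the ball of radius $d$ in $\C^d$. We write $\|\cdot\|_\Omega$ and $\|\cdot\|_\mcK$ for supremum norms. We write $P_k$ for the homogeneous part of degree $k$ of a polynomial $P$, and $\dot v$ for the linear part of an affine function $v$.

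The next lemma is a quantitative form of ideas from pluripotential theory. The function $\Psi$ in its proof comes from Lundin and Baran \cite{Lun,Bar}. For the role of ellipses see \cite{BLM}, and for asymptotic results on leading homogeneous parts see \cite{Blo}.

\begin{lemma}\label{lem:cheb}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] If $\deg P\le n$, then $\|P_{n-i}\|_\mcK\le(3n^2)^i\|P\|_\Omega$.
\item[(b)] For every homogeneous polynomial $F$ of degree $n$ there is a polynomial $P$ of degree at most $n$ with $P_n=F$ and $\|P\|_\Omega\le C(d)\,n^{2d+2}\|F\|_\mcK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number $P_n(z)$ is the $n$th Fourier coefficient of $P$ along the ellipse \eqref{eq:ellipse}. This proves the case $i=0$. Let $\vartheta=\sum_ky_k\partial_k$. Markov's inequality on the segments $[0,y]$ gives $\|\vartheta P\|_\Omega\le2n^2\|P\|_\Omega$. Now apply the case $i=0$ to $\prod_{a=0}^{i-1}(\vartheta-n+a)P$, which has degree at most $n-i$ and leading part $\pm i!\,P_{n-i}$.

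(b) For $(t,z)\in\C\times\C^d$ put
\[
\sigma(t,z)=\sup\sum_k|tv_k(0)+\dot v_k(z)| .
\]
The supremum is over finite families of affine functions $v_k$ that are nonnegative on $\Omega$ and sum to $1$. Since $|\dot v_k(z)|\le v_k(0)|z|$, the function $\sigma$ is a seminorm with $|t|\le\sigma\le|t|+|z|$. Also $\sigma(1,y)=1$ for $y\in\Omega$.

We claim that $\sigma(0,z)\le\frac12$ implies $z\in\mcK$. A point $y^0$ is the centre of a suitable ellipse exactly when $v(y^0)\ge2|\dot v(z)|$ for every affine $v\ge0$ on $\Omega$. If these inequalities are inconsistent, then by compactness finitely many of them are. Farkas' lemma then gives nonnegative multiples $v_k$ of the functions involved, whose sum is a constant smaller than $2\sum_k|\dot v_k(z)|$. This constant is positive, because $|\dot v_k(z)|\le v_k(0)|z|$. Dividing by it gives $\sigma(0,z)>\frac12$, and the claim follows.

Put $\Psi=\sigma+\sqrt{\sigma^2-|t|^2}$. We show that $\Psi$ is plurisubharmonic. For a complex vector $x$, the quantity
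\[
|x|^2+\sqrt{|x|^4-\big|\textstyle\sum_kx_k^2\big|^2}
\]
is the squared trace norm of the real matrix $(\re x,\im x)$, so it is convex. Taking local square roots, we see that
\[
w\mapsto\|w\|_1+\sqrt{\|w\|_1^2-\big|\textstyle\sum_kw_k\big|^2}
\]
is plurisubharmonic off the coordinate hyperplanes, and by continuity everywhere. The function $\Psi$ is continuous and is a supremum of compositions of such functions with linear maps. So it is plurisubharmonic.

Consequently $\mathcal D=\{\Psi<1\}$ is a pseudoconvex domain, invariant under multiplication by scalars of modulus at most $1$. By the claim, its section $t=0$ lies in $\mcK$. On $\mathcal D$ we have $|t|<1$ and $\sigma(0,z)<2$, so $|z|\le4d$.

By (Q1), $F$ has an extension $\tilde F$ with $\|\tilde F\|_{L^2(\mathcal D)}\le C\|F\|_\mcK$. Replace $\tilde F$ by its homogeneous part of degree $n$. This is an average over rotations, so it is still an extension and has no larger norm.

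Let $y\in\Omega$ and $\rho=n^{-2}$. On the ball of radius $\rho$ about $(1,y)$ we have $\sigma\le1+2\rho$ and $|t|\ge1-\rho$, hence $\Psi\le1+5/n$. So this ball lies in $(1+6/n)\mathcal D$. The mean value inequality and homogeneity give
\[
|\tilde F(1,y)|^2\le C\rho^{-2d-2}(1+6/n)^{2n+2d+2}\|\tilde F\|^2_{L^2(\mathcal D)} .
\]
Take $P(y)=\tilde F(1,y)$.
\end{proof}

\begin{lemma}\label{lem:jensen}
For complex seminorms $\sigma_0,\dots,\sigma_k$,
\[
\max_\mcK\prod_{i=0}^k\sigma_i\ \ge\ \frac1{e(k+1)}\ \max_\mcK\sigma_0\cdot\max_\mcK\prod_{i=1}^k\sigma_i .
\]
\end{lemma}

\begin{proof}
Let $z'$ and $z''$ attain the two maxima on the right. By the Hahn--Banach theorem we may replace each seminorm by the modulus of a linear form that it dominates and that agrees with it at the relevant point. Put $a=1/(k+1)$, and average the logarithm of the product over the circle $ae^{i\theta}z'+(1-a)z''\subset\mcK$. The mean of $\log|xe^{i\theta}+x'|$ is $\log\max(|x|,|x'|)$, and $(1-a)^k\ge1/e$.
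\end{proof}

\subsection{The size of the ambiguity}

Let $\tau_j=\max_{\beta,\beta'\in\Omega}\frac12\|\beta_j-\beta'_j\|_1$ and $\tau=\min_j\tau_j$. Measurements with $\tau_j=0$ carry no information and can be deleted, so we assume $\tau>0$. For $1\le r\le J$, general position means the following.

\begin{enumerate}
\item[(P$_r$)] Any $r$ blocks $\beta_j$ determine a point of the plane.
\end{enumerate}

When $J\ge d$, almost every plane satisfies (P$_d$).

\begin{theorem}\label{th:amb}
Assume (P$_r$). Let $u$ be an affine function that maps $\Omega$ onto $[0,1]$, for example a grade of membership. Then
\[
\frac{\kappa}{5(J+1)}\ \le\ \Delta(u)\ \le\ CJ^C\tau^{1-r}\kappa .
\]
For every polynomial $u$ of degree $q\ge1$ with $\|u\|_\Omega\le1$,
\[
\Delta(u)\le CJ^C\min\{\tau^{2-r-q}\kappa,\ 2^{-J}\}.
\]
The constants depend only on $K$, $r$ and $q$.
\end{theorem}

\begin{proof}
For the lower bound take $z\in\mcK$ and $n=J+1$. Then $M_{\mu_+}=M_{\mu_-}$, and \eqref{eq:polygon} gives
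\[
\Delta(u)\ge4\sum_\ell\Big|\re\Big(e^{in\theta_0}\dot u(z)\prod_jz_{j\ell_j}\Big)\Big| .
\]
The average over $\theta_0$ of the right side is $\frac8\pi|\dot u(z)|\prod_j\|z_j\|_1$. The set $\mcK$ contains $(\beta-\beta')/4$ for all $\beta,\beta'\in\Omega$. Hence $\max_\mcK|\dot u|\ge\frac14$, and lemma \ref{lem:jensen} gives the bound.

For the upper bound let $M_\mu=M_{\mu'}$. We must bound $\int uF\,d(\mu-\mu')$, where $F=\sum_\ell a_\ell p_\beta(\ell)$ and $|a_\ell|\le1$. Expand the product about the origin of the coordinates, which is a point of $\mathbb S^L$. For $z\in\mcK$ this gives
\[
|F_{J-i}(z)|\le\sum_{|S|=i}\ \prod_{j\notin S}\|z_j\|_1 .
\]
Each product is at most $2^{i-J}$. Since $\max_\mcK\|z_j\|_1\ge\tau/2$, applying lemma \ref{lem:jensen} $i$ times shows that it is also at most $(2eJ/\tau)^i\kappa$.

The homogeneous parts of $uF$ of degree above $J-r+1$ involve only $i\le r+q-2$. The homogeneous parts of $u$ are bounded on $\mcK$ by lemma \ref{lem:cheb}(a). So these parts of $uF$ are bounded on $\mcK$ by $CJ^CB$, where $B=\min\{\tau^{2-r-q}\kappa,2^{-J}\}$.

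By lemma \ref{lem:cheb}(b), we can cancel the leading part by subtracting a polynomial of size $CJ^CB$ on $\Omega$. By lemma \ref{lem:cheb}(a), the remaining parts of degree above $J-r+1$ obey the same bound as before, with a larger $C$. After $r+q-1$ such steps we reach a polynomial $P$ with
\[
\deg P\le J-r+1,\qquad\|uF-P\|_\Omega\le CJ^CB .
\]
Condition (P$_r$) is condition (b) of proposition \ref{prop:exact} for $S=\varnothing$ and order $J-r+1$. Therefore $\int P\,d(\mu-\mu')=0$, which completes the proof.
\end{proof}

\begin{example}
For $K=2$ and $u$ a grade, $\Delta(u)=\kappa=\prod_j(\tau_j/2)$ exactly. The lower bound is \eqref{eq:polygon} for the whole segment. For the upper bound, the leading coefficient of $uF$ in the variable $u$ is at most $\prod_j2\tau_j$ in modulus, and the monic Chebyshev polynomial of degree $J+1$ on $[0,1]$ has norm $2\cdot4^{-J-1}$. The example with three measurements in \cite[section 7]{KAMT}, with $\Omega=[\beta^{(1)},\beta^{(2)}]$, has ambiguity $11/675$.
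\end{example}

\begin{example}
Let $\Omega$ be the simplex spanned by the columns of a matrix $\Lambda$ with blocks $\Lambda_j$. In barycentric coordinates, an ellipse with coefficient $\zeta$ fits exactly when $\|\zeta\|_1\le\frac12$. Hence
\[
\kappa=2^{-J}\max\Big\{\prod_j\|\Lambda_j\zeta\|_1:\ \zeta\in\C^K,\ \sum_k\zeta_k=0,\ \|\zeta\|_1=1\Big\}.
\]
Complex vectors are needed here. Take $K=3$ and three equal groups of binary measurements, with success probabilities $g_1,g_2,g_3$. The cube roots of unity give $\kappa=27^{-J/3}$, while real vectors give only $32^{-J/3}$. A small perturbation of $\Lambda$ achieves (P$_2$) and keeps the gap.
\end{example}

%=======================================================================
\section{Main system for complete patterns}\label{sec:system}

From now on constants depend only on $K$ and $\varepsilon$, and $J$ exceeds a sufficiently large constant. General position is no longer assumed.

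Consider the plane of a distribution in $\mfM$. Write it as $\beta(g)=b+Ag$, $g\in\R^d$, where $b$ is the mean and $A^TA=JI$. By (R), the covariance of $g$ is at least $\varepsilon I$. The covariance of $\beta_j$ has trace at most $1$, so the blocks of $A$ satisfy
\begin{equation}\label{eq:incoh}
\|A_j\|^2\le1/\varepsilon .
\end{equation}
Also $L_j\le1/\varepsilon$. In this section $\Omega=\{g:\text{all }\beta_{jl}(g)\ge\varepsilon/2\}$. On this set $|g|\le\sqrt2$.

Let $G$ have an \emph{arbitrary} distribution $\pi$ on $\Omega$, and let $w=M_\pi$. For a function $f$ on $\Omega$ and a scalar or vector function $m$ on $\mcL$, put
\[
m_f=\int f(g)\,p_{\beta(g)}\,\pi(dg),\qquad\|m\|^2=\sum_\ell\frac{|m(\ell)|^2}{w(\ell)} .
\]
Thus $m_f(X)/w(X)=\E(f(G)\mid X)$. An $L_j\times L_j$ matrix acts on functions on $\mcL$ through their $j$th argument. If its entries are bounded, so is its operator norm, because changing one response changes $w$ by a bounded factor.

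\subsection{Iterative solution}

Let $\mathbf 1_l$ denote the $l$th unit vector, and put
\[
\gamma_j(\ell)=A_j^T(\mathbf 1_{\ell_j}-b_j),\qquad\Gamma_j=A_j^TA_j,\qquad\hat G=\frac1J\sum_j\gamma_j .
\]
Then $\frac1J\sum_j\Gamma_j=I$. By \eqref{eq:hoeff}, $\sqrt J|\hat G(X)-G|$ is subgaussian.

Let $\av_j$ be the uniform average over $\ell_j$, and let $\nabla_j=I-\av_j$. Fix $f$ with $|f|\le1$. Write $m=m_f$, and let $h=m_{fg}$, which is vector valued. Since $\E(\gamma_j(X)\mid G)=\Gamma_jG$, we have
\[
\av_j(\gamma_jm)=\Gamma_j\av_jh .
\]
For $f=1$ this is the main equation of \cite{KAMT}, multiplied by $A_j^T$. Averaging over $j$ gives
\begin{equation}\label{eq:main}
h=\mcS m+\mcN h,\qquad
\mcS m=\frac1J\sum_j\av_j(\gamma_jm),\qquad
\mcN=\frac1J\sum_j\Gamma_j\nabla_j .
\end{equation}
The operators $\mcS$ and $\mcN$ have bounded norms, and they do not involve $\pi$.

\begin{theorem}\label{th:iter}
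Let $h^{(0)}=0$ and $h^{(k+1)}=\mcS m+\mcN h^{(k)}$. Then
\[
\|h-h^{(k)}\|^2\le(Ck/J)^k\qquad(1\le k\le J).
\]
In particular, for $f=1$ and $k=\lceil cJ\rceil$, the observable quantity $h^{(k)}(X)/M_\pi(X)$ approximates $\E(G\mid X)$ with exponentially small mean squared error.
\end{theorem}

\begin{proof}
We have $h-h^{(k)}=\mcN^kh$. The entries $\mcN_{ab}$ of the $d\times d$ matrix $\mcN$ commute. For complex $t_{ab}$ with $|t_{ab}|\le\rho\le J$,
\[
\mathcal O:=\exp\Big(\sum_{a,b}t_{ab}\mcN_{ab}\Big)=\prod_j(I+c_j\nabla_j),\qquad|c_j|\le C\rho/J .
\]
The entries of $\nabla_j\beta_j$ sum to zero. So for $\beta=\beta(g)$ with $g\in\Omega$,
\[
\sum_\ell\frac{|\mathcal Op_\beta(\ell)|^2}{p_\beta(\ell)}\le\prod_j(1+C|c_j|^2)\le e^{C\rho^2/J}.
\]
By Jensen's inequality, $\|\mathcal Oh\|\le\sqrt2\,e^{C\rho^2/J}$. Take $\rho=\sqrt{kJ}$. By Cauchy's estimate, a product of $k$ entries of $\mcN$ applied to $h$ has norm at most $\sqrt2\,k!\,\rho^{-k}e^{Ck}\le(Ck/J)^{k/2}$. Each entry of $\mcN^k$ is a sum of $d^{k-1}$ such products.
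\end{proof}

\subsection{A Bernstein inequality}

The iteration may amplify an error in $m$ by a factor $C^k$. We now show that the true dependence of $h$ on $m$ is much milder. The logarithm in the next lemma is the one known from Markov's inequality for the weight $e^{-|x|}$ \cite{NT}.

\begin{lemma}\label{lem:disc}
Let $F$ be an entire function with values in a Hilbert space, and let $n\ge2$ and $a>0$. Suppose that $\|F(\zeta)\|\le e^{an|\zeta|}$ for $\zeta\in[-1,1]$ and for $|\zeta|=1$. Then $\|F'(0)\|\le C(a)\,n\log n$.
\end{lemma}

\begin{proof}
For $\zeta=\rho e^{i\alpha}$ in the upper half disc, put
\[
\omega=\im\zeta+\tfrac\pi2\re\zeta-\im(\zeta\log\zeta)
=\rho\big[(1+\log\tfrac1\rho)\sin\alpha+(\tfrac\pi2-\alpha)\cos\alpha\big].
\]
This function is harmonic, and it is at least $|\zeta|$ on the boundary. Since $\log\|F\|$ is subharmonic,
\[
\log\|F\|\le an\omega\le an\rho(3+\log\tfrac1\rho).
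\]
The same bound holds in the lower half disc. So $\|F\|\le C(a)$ on the circle $\rho=1/(n\log n)$, and Cauchy's estimate applies.
\end{proof}

\begin{proposition}\label{prop:bern}
Let $B_j$ be real $L_j\times L_j$ matrices with zero column sums and entries at most $1$ in modulus. For $|f|\le1$ and $2\le n\le J$,
\[
\Big\|J^{-1/2}\sum_jB_jm_f\Big\|\le C\sqrt n\,\log n\,\big(\|m_f\|+e^{-n}\big).
\]
\end{proposition}

\begin{proof}
We split the operator into two parts, each of which generates a nearly unitary group near a given state. A noisy estimate of $G$ selects that state.

\emph{Localization.} Let $Z$ be a standard normal vector in $\R^d$, independent of $(G,X)$, and let $U=\hat G(X)+Z/\sqrt J$. Then $G$ and $U$ are independent given $X$, and $\sqrt J|U-G|$ is subgaussian. Let $\bar U$ be the point of $\Omega$ nearest to $U$, so that $|\bar U-G|\le|U-G|$. Put
\[
q_j=\beta_j(\bar U),\qquad Q_j=\operatorname{diag}(q_j),\qquad B_j^\dagger=Q_jB_j^TQ_j^{-1}.
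\]
Let either $T_j=B_j-B_j^\dagger$ for all $j$, or $T_j=i(B_j+B_j^\dagger)$ for all $j$. In both cases the matrix $S_j=Q_j^{-1/2}T_jQ_j^{1/2}$ is skew-Hermitian, the entries of $T_jq_j$ sum to zero, and $T_j$ is a bounded Lipschitz function of $\bar U$.

Let $\mcT=J^{-1/2}\sum_jT_j$, and define random variables
\[
\phi_t=(e^{t\mcT}m_f)(X)/w(X),\qquad t\in\C .
\]
The map $t\mapsto\phi_t\in L^2$ is entire, and $\|\phi_0\|_{L^2}=\|m_f\|$. Put $\delta=\|m_f\|+e^{-n}$. Since $B_j$ is a fixed linear combination of the two choices of $T_j$, it suffices to bound the derivative of $\phi_t$ at $t=0$ in $L^2$ by $C\delta\sqrt n\log n$.

\emph{Complex $t$.} The operator $e^{t\mcT}$ is a tensor product. Therefore
\[
\phi_t=\E(f(G)R_t\mid X,U),\qquad
R_t=\prod_j\frac{(e^{tT_j/\sqrt J}\beta_j(G))_{X_j}}{\beta_{jX_j}(G)} .
\]
For $|t|\le\sqrt J$, the $j$th factor is $1+t\xi_j/\sqrt J+O(|t|^2/J)$, where $\xi_j=(T_j\beta_j(G))_{X_j}/\beta_{jX_j}(G)$. Hence
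\[
|R_t|\le\exp(|t||\Xi|+C|t|^2),\qquad\Xi=J^{-1/2}\sum_j\xi_j .
\]
Replacing $\bar U$ by $G$ in $T_j$ changes $\Xi$ by at most $C\sqrt J|U-G|$. After this replacement the $\xi_j$ are, given $G$, bounded and independent with mean zero. So $\Xi$ is subgaussian, and
\begin{equation}\label{eq:complex}
\|\phi_t\|_{L^4}\le Ce^{C|t|^2}\qquad(|t|\le\sqrt J).
\end{equation}

\emph{Real $t$.} Let $\chi(\ell)$ be the conditional density of $U$ given $X=\ell$, evaluated at $U$. Put $v=(e^{t\mcT}m_f)\sqrt{\chi/w}$, so that $\E|\phi_t|^2=\int\sum_\ell|v(\ell)|^2\,dU$. For patterns $\ell,\ell'$ that agree outside position $j$, define $\varrho>0$ by
\[
\varrho^2=\frac{q_{j\ell_j}\,w(\ell')}{q_{j\ell'_j}\,w(\ell)}\cdot\frac{\chi(\ell)}{\chi(\ell')} .
\]
Then $\partial_tv(\ell)=J^{-1/2}\sum_{j,\ell'}S_j(\ell_j,\ell'_j)\,\varrho\,v(\ell')$. Exchanging $\ell$ and $\ell'$ inverts $\varrho$. Since $S_j$ is skew-Hermitian,
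\[
\partial_t\sum_\ell|v(\ell)|^2
=J^{-1/2}\sum_{j,\ell,\ell'}\overline{v(\ell)}\,S_j(\ell_j,\ell'_j)\,v(\ell')\,(\varrho-\varrho^{-1}).
\]
By symmetry, the modulus of this is at most $CJ^{-1/2}\sum_{j,\ell,\ell'}|v(\ell)|^2|\varrho-\varrho^{-1}|$.

We have $w(\ell')/w(\ell)=\E(\beta_{j\ell'_j}(G)/\beta_{j\ell_j}(G)\mid X=\ell)$. So the first factor of $\varrho^2$ lies in $[c,C]$ and differs from $1$ by at most $C\,\E(|G-U|\mid X=\ell,U)$. Since $|\hat G(\ell)-\hat G(\ell')|\le C/J$, the logarithm of the second factor is at most $C(|U-\hat G(\ell)|+1/J)$ in modulus. Thus $|\log\varrho|\le W/\sqrt J$ at $\ell=X$, where
\[
W=C\big(1+|Z|+\sqrt J\,\E(|G-\hat G|\mid X)\big)
\]
is subgaussian. It follows that
\[
\big|\partial_t\E|\phi_t|^2\big|\le C\,\E\big(We^{W/\sqrt J}|\phi_t|^2\big).
\]

Let $|t|\le\sqrt n$. If $C_1$ is large enough, the Cauchy--Schwarz inequality and \eqref{eq:complex} show that the event $W>C_1\sqrt n$ contributes at most $Ce^{-2n}$. Since $n\le J$, its complement contributes at most $C\sqrt n\,\E|\phi_t|^2$. Gronwall's inequality gives
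\begin{equation}\label{eq:real}
\|\phi_t\|_{L^2}\le C\delta e^{C\sqrt n|t|}\qquad(-\sqrt n\le t\le\sqrt n).
\end{equation}

By \eqref{eq:complex}, \eqref{eq:real} and $\delta\ge e^{-n}$, lemma \ref{lem:disc} applies to $F(\zeta)=\phi_{\zeta\sqrt n}/(C\delta)$. This gives the required bound.
\end{proof}

\subsection{Stability of scores}

For two mixing distributions, put
\[
\Dist(\mu,\mu')=\sum_\ell\min\{M_\mu(\ell),M_{\mu'}(\ell)\}\,|s_\mu(\ell)-s_{\mu'}(\ell)|^2 .
\]

\begin{theorem}\label{th:stab}
Let $\mu,\mu'$ be any distributions on $\Omega$, and let $H=H(M_\mu,M_{\mu'})$.
\begin{enumerate}
\item[(a)] If $n\ge2$ and $n\log^2n\le cJ$, then $\Dist(\mu,\mu')\le Cn\log^2n\,(H^2+e^{-n})$.
\item[(b)] If $k\in[1..J]$, then $\Dist(\mu,\mu')\le J\big(C^kH^2+(Ck/J)^k\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\pi=(\mu+\mu')/2$, and write $\mu=(1+f)\pi$ and $\mu'=(1-f)\pi$. Let $\phi=\E(f\mid X)$. Then $\E\phi^2=\|m\|^2\le H^2$. Bayes' formula gives
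\begin{equation}\label{eq:bayes}
|s_\mu-s_{\mu'}|=\frac{2\sqrt J}{1-\phi^2}\,
\Big|\frac{h-\hat Gm}{w}-\phi\,\E(G-\hat G\mid X)\Big| .
\end{equation}

(a) Rewrite \eqref{eq:main} as
\[
h-\hat Gm=\mcN h-\frac1J\sum_j\nabla_j(\gamma_jm).
\]
Proposition \ref{prop:bern} applies to every component of the right side, so
\[
\|h-\hat Gm\|\le C\sqrt{n/J}\,\log n\,(\|h\|+\|m\|+e^{-n}).
\]
Now $\|h\|\le\|h-\hat Gm\|+C\|m\|$, and the coefficient on the right is at most $\frac12$. Hence
\[
J\|h-\hat Gm\|^2\le Cn\log^2n\,(H^2+e^{-n}).
\]
By \eqref{eq:trunc}, $J\,\E(\phi^2|G-\hat G|^2)\le Cn(H^2+e^{-n})$. With \eqref{eq:bayes}, these two bounds handle the patterns with $|\phi|\le\frac12$.

For the other patterns, compare both scores with $\beta(\hat G)$. By Jensen's inequality, their contribution is at most
\[
4J\,\E\big(|G-\hat G|^2\,1_{|\phi|>1/2}\big)\le16J\,\E(\phi^2|G-\hat G|^2),
\]
which has just been bounded.

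(b) Theorem \ref{th:iter} gives $\|h\|\le C^k\|m\|+(Ck/J)^{k/2}$. Use \eqref{eq:bayes} where $|\phi|\le\frac12$. Elsewhere use $|s_\mu-s_{\mu'}|^2\le2J\le8J\phi^2$.
\end{proof}

%=======================================================================
\section{Estimation procedure}\label{sec:proc}

Put
\[
J_*=\max\{J,\ J^{(K-1)/2}\},\qquad\lambda=\log(e+N/J_*).
\]

\begin{theorem}\label{th:main}
Let $\varepsilon\le1/(400K\max_jL_j)$ and $J\ge C$. In (a) and (b), suppose that $\lambda\log^2(e\lambda)\le cJ$.
\begin{enumerate}
\item[(a)] If $K\ge3$, then $cR_*\le R\le CR_*\log^2(e\lambda)$, where
\[
R_*=\frac JN+\min\Big\{1,\ \frac{J^{(K-1)/2}\lambda^{(K+1)/2}}N\Big\}.
\]
\item[(b)] If $K=2$, then $cJ/N\le R\le C\lambda\log^2(e\lambda)\,J/N$.
\item[(c)] For all $K\ge2$, all $N\ge2$ and all $k\in[1..J]$,
\[
c\,(J/N+e^{-CJ})\le R\le J^K\big(C^k/N+(Ck/J)^k\big).
\]
\end{enumerate}
\end{theorem}

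The bound on $\varepsilon$ is used only for the lower bounds, where it makes the class large enough. Those are proved in section \ref{sec:lower}. For the upper bounds we estimate the plane from one half of the sample and the mixing distribution from the other.

\subsection{The plane}

\begin{lemma}\label{lem:plane}
From half of the sample one can choose $\mu^\circ\in\mfM$ with the following property. Let $\mcP$ be the orthogonal projection onto the affine plane of $\mu^\circ$, and let $\delta$ be the maximum of $|\beta-\mcP\beta|$ over the support of $\mu$. Then $\E\delta^2\le CJ/N$.
\end{lemma}

\begin{proof}
Let $b,V$ be the mean and covariance of $\mu$, and let $\Pi$ be the projection onto the range of $V$. Let $\off$ delete the diagonal blocks of a matrix. The sample mean $\hat b$ and sample covariance $\hat V$ of $Y$ estimate each entry of $b$ and $\off V$ with mean squared error at most $C/N$. Choose $\mu^\circ\in\mfM$, with corresponding $b^\circ,V^\circ,\Pi^\circ$, to minimize
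\[
J|\hat b-b^\circ|^2+\|\off(\hat V-V^\circ)\|_F^2
\]
to within $J^2/N$. With $\Theta=V-V^\circ$, we obtain
\[
\E\big(J|b-b^\circ|^2+\|\off\Theta\|_F^2\big)\le CJ^2/N .
\]

We have $\Theta=\Pi\Theta+(I-\Pi)\Theta\Pi^\circ$. By \eqref{eq:incoh}, each block row of $\Pi$ or $\Pi^\circ$ has norm at most $(\varepsilon J)^{-1/2}$. So the block diagonal part of $\Theta$ has Frobenius norm at most $2(\varepsilon J)^{-1/2}\|\Theta\|_F$. For large $J$ this gives $\|\Theta\|_F\le2\|\off\Theta\|_F$.

From $(I-\Pi^\circ)V=(I-\Pi^\circ)\Theta$ and (R) we get $\|(I-\Pi^\circ)\Pi\|\le\|\Theta\|_F/(\varepsilon J)$. Since $|\beta-b|\le\sqrt{2J}$, it follows that $\delta\le|b-b^\circ|+C\|\Theta\|_F/\sqrt J$.
\end{proof}

\subsection{The mixing distribution}

Condition on the first half of the sample. Let $\Omega$ be the set of section \ref{sec:system} for the plane of $\mu^\circ$. The volume argument in the next proof is that of \cite{CLMQZ}; see \cite{CW} for a related bound for Gaussian mixtures.

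\begin{lemma}\label{lem:dens}
Let $2\le n\le J$. From the second half of the sample one can choose a distribution $\hat\mu$ on $\Omega$ with
\[
\E H^2(M_\mu,M_{\hat\mu})\le C\Big(\inf_{\nu\text{ on }\Omega}H^2(M_\mu,M_\nu)+\frac{(nJ)^{d/2}}N+e^{-n}\Big).
\]
\end{lemma}

\begin{proof}
Divide $\Omega$ into at most $C(J/n)^{d/2}$ cells of diameter at most $\sqrt{n/J}$, and fix a point $g^0$ in each. For $z\in\C^d$, the Cauchy--Schwarz inequality gives
\[
\|\beta_j(g^0+z)\|_1^2\le\sum_l\frac{|\beta_{jl}(g^0+z)|^2}{\beta_{jl}(g^0)}\le1+C|z|^2 .
\]
So for $g$ in the cell, the polynomial $t\mapsto p_{\beta(g^0+t(g-g^0))}$ has $\ell^1$ norm at most $e^{Cn}$ on $|t|\le2$. By Cauchy's estimate, the Taylor polynomial of $p_{\beta(g)}$ at $g^0$, of a suitable degree at most $Cn$, has $\ell^1$ error at most $e^{-n}/2$ on the cell.

Let $\Phi(\nu)\in\R^D$ list the moments of $\nu$ on each cell up to that degree. Then $\Phi$ is linear and $D\le C(nJ)^{d/2}$. Moreover, $\Phi(\nu)=\Phi(\nu')$ implies $H^2(M_\nu,M_{\nu'})\le e^{-n}$.

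Let $\eta^2=C(D/N+e^{-n})$ with $C$ large, and let $S$ be a maximal $\eta$-separated set of distributions $M_\nu$. Consider a Hellinger ball of radius $x\eta$, $x\ge2$. The set $\mathcal B$ of those $\nu$ for which $M_\nu$ lies in this ball is convex. Let $\nu_i\in\mathcal B$ represent the points of $S$ in the ball, and put
\[
t=(8x)^{-2},\qquad\mathcal B_i=(1-t)\nu_i+t\mathcal B\subseteq\mathcal B .
\]
By convexity of $H^2$, every $\nu\in\mathcal B_i$ has $H(M_\nu,M_{\nu_i})\le\eta/4$. Since $e^{-n/2}<\eta/2$, the sets $\Phi(\mathcal B_i)$ are disjoint. They are translates of $t\Phi(\mathcal B)$ inside $\Phi(\mathcal B)$. Comparing volumes in the affine hull, there are at most $t^{-D}\le e^{2Dx^2}$ of them. Now apply (Q2).
\end{proof}

\subsection{The scores}

Define $\hat s(X)$ as the point nearest to $s_{\hat\mu}(X)$ in the ball of radius $C_2\sqrt n$ about $\mcP Y$, where $C_2$ is a large constant.

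\begin{proof}[Proof of the upper bounds in theorem \ref{th:main}]
We have $|\beta-\mcP Y|\le\delta+|\Pi^\circ(\beta-Y)|$. By \eqref{eq:hoeff} and lemma \ref{lem:plane}, the simple rule $\mcP Y$ already gives
\begin{equation}\label{eq:crude}
R\le C(1+J/N).
\end{equation}

Condition on the first half of the sample. By the same inequality and Jensen's, the mean squared distance of $s_\mu(X)$ from the ball is at most $C(\delta^2+e^{-n})$. Projection onto a ball is a contraction. So, with $T=4C_2^2n$,
\begin{equation}\label{eq:clip}
\E|\hat s-s_\mu|^2\le2\,\E\min\{|s_{\hat\mu}-s_\mu|^2,T\}+C(\delta^2+e^{-n}).
\end{equation}
If $\delta>\varepsilon/2$, the right side is at most $Cn\delta^2$. Otherwise the image $\tilde\mu$ of $\mu$ under $\mcP$ is a distribution on $\Omega$. In that case we claim
\begin{equation}\label{eq:proj}
H^2(M_\mu,M_{\tilde\mu})\le C\delta^2,\qquad\Dist(\mu,\tilde\mu)\le Cn(\delta^2+e^{-n}).
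\end{equation}

To see this, draw $\beta$ from $\mu$, and then draw $X$ either from $p_\beta$ or from $p_{\mcP\beta}$. The squared Hellinger distance between the two joint laws is at most $C\delta^2$, by subadditivity over the measurements. It also equals
\[
H^2(M_\mu,M_{\tilde\mu})+\sum_\ell\sqrt{M_\mu(\ell)M_{\tilde\mu}(\ell)}\,H^2(\nu_\ell,\tilde\nu_\ell),
\]
where $\nu_\ell$ and $\tilde\nu_\ell$ are the two conditional laws of $\beta$. This proves the first claim. Next,
\[
s_\mu(\ell)-s_{\tilde\mu}(\ell)=\int(\beta-\mcP\beta)\,d\nu_\ell+\int\xi\,d(\nu_\ell-\tilde\nu_\ell),
\qquad\xi=\mcP\beta-\mcP Y .
\]
The first integral has norm at most $\delta$. Since $\xi=\Pi^\circ(\beta-Y)=\Pi^\circ(\mcP\beta-Y)$, the variable $|\xi|$ is subgaussian under both laws. The part of the second integral with $|\xi|\le C\sqrt n$ has squared norm at most $CnH^2(\nu_\ell,\tilde\nu_\ell)$. The rest contributes at most $Ce^{-n}$ to $\Dist$. This proves \eqref{eq:proj}.

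Insert $s_{\tilde\mu}$ between the two scores in \eqref{eq:clip}. Apply \eqref{eq:change} to pass from $M_\mu$ to $M_{\tilde\mu}$, and from $M_{\tilde\mu}$ to $M_{\hat\mu}$. With $H=H(M_{\tilde\mu},M_{\hat\mu})$, this gives
\[
\E|\hat s-s_\mu|^2\le Cn(\delta^2+e^{-n}+\E H^2)+C\,\E\Dist(\tilde\mu,\hat\mu).
\]
By lemma \ref{lem:dens} and \eqref{eq:proj},
\[
\E H^2\le C\big(\delta^2+(nJ)^{d/2}/N+e^{-n}\big).
\]

Now average over the first half of the sample. With $n=\lambda+1$ we have $e^{-n}\le J_*/N$, and theorem \ref{th:stab}(a) gives
\[
R\le C\lambda\log^2(e\lambda)\,\frac{J+(\lambda J)^{d/2}}N .
\]
Together with \eqref{eq:crude}, this proves the upper bounds in (a) and (b). For (c) take $n=J$, use theorem \ref{th:stab}(b), and note that $e^{-J}\le(k/J)^k$.
\end{proof}

\begin{corollary}
Let $J\to\infty$, with $K$ and $\varepsilon$ fixed as in theorem \ref{th:main}.
\begin{enumerate}
\item[(a)] $R\to0$ if and only if $N/J_*\to\infty$.
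\item[(b)] If $\log J=o(\log N)$ and $\log N=o(J)$, then $R=N^{-1+o(1)}$.
\item[(c)] If $\log N\ge aJ$ for a fixed $a>0$, then $\log(1/R)$ has exact order $J$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from parts (a) and (b) of the theorem, because $R$ is nonincreasing in $N$. For the other two, take $k=\lceil\theta\log N\rceil$ and $k=\lceil\theta J\rceil$ respectively in part (c) of the theorem, with $\theta>0$ arbitrarily small.
\end{proof}

%=======================================================================
\section{Lower bounds}\label{sec:lower}

Form $d$ groups of $n=\lfloor J/(2d)\rfloor$ measurements. Let $y\in[\frac14,\frac34]^d$. A measurement in group $i$ has outcome $1$ with probability $y_i$, and its other outcomes are equally likely. Each remaining measurement has the same form, with a constant $\theta_j\in[\frac14,\frac34]$ in place of $y_i$.

Let $\pi$ be the uniform law of $y$. Any law on this cube that dominates $\pi/2$ has covariance at least $I/96$. The map $y\mapsto\beta$ expands distances by at least $\sqrt n$. Hence every such law defines a member of $\mfM$.

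\subsection{Two elementary bounds}

For a remaining measurement, the coordinate $(j,1)$ of the score is $\theta_j$. Give the $\theta_j$ independent uniform priors. Each must then be estimated from $N+1$ Bernoulli trials, with Bayes risk at least $c/N$. There are at least $J/2$ of them, so $R\ge cJ/N$. From now on all $\theta_j=\frac12$.

Next take $\mu_\pm$ with $n+1$ nodes and phase $0$ on the segment $y_1=\frac12+\frac14\cos\theta$, with the other coordinates fixed. The laws $(\pi+\mu_\pm)/2$ give the same distribution of $X$. By \eqref{eq:polygon}, their conditional expectations of $y_1$ differ by $4^{-n-1}$ in mean absolute value. Thus $R\ge e^{-CJ}$.

This proves the lower bounds in (b) and (c).

\subsection{The cost of the mixing distribution}

For (a), it remains to prove that
\begin{equation}\label{eq:goal}
R\ge cJ^{d/2}\lambda^{d/2+1}/N\qquad(d\ge2,\ N\ge J^{d/2},\ \lambda\le J).
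\end{equation}
Smaller $N$ are then covered by monotonicity. As in \cite{PW}, we perturb the mixing distribution in many directions that change the scores more than they change the observed law.

\emph{Perturbations.} Let $m=\lceil\sqrt{a\lambda J}\rceil$, where $a$ is a small constant, and let $D=m^d$. Cut $[\frac38,\frac58]^d$ into $D$ equal cubes. Let $\psi_i$ equal $1$ on one half of the $i$th cube, $-1$ on the other half, and $0$ elsewhere. Consider the space of functions $f=\sum_ix_i\psi_i$.

Let $k\in[0..n]^d$ count the outcomes $1$ in each group; it is sufficient for $y$. Let $w$ be its law under $\pi$, and put $\phi_f=\E_\pi(f\mid k)$. If $|f|\le\frac12$, the mixing law $(1+f)\pi$ is admissible and gives $k$ the law $(1+\phi_f)w$.

By the beta integral, $w\le2^d(n+1)^{-d}$ everywhere, and $w\ge cn^{-d}$ on the box $I=\{k:k/n\in[\frac5{16},\frac{11}{16}]^d\}$. Put $\|f\|_*^2=\sum_Iw\phi_f^2$. We claim that
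\begin{equation}\label{eq:norms}
ce^{-Cm^2/n}\|f\|_{L^2}\le\|\phi_f\|_{L^2(w)}\le2\|f\|_* .
\end{equation}

Mollifying $f$ at a small multiple of the scale $1/m$ gives $\bar f$ with $\|f-\bar f\|_{L^2}\le\frac14\|f\|_{L^2}$ and $\|\operatorname{grad}\bar f\|_{L^2}\le Cm\|f\|_{L^2}$. By Legendre's differential equation, the Legendre coefficients of $\bar f$ on $[0,1]^d$ satisfy $\sum_\alpha|\alpha|^2\bar f_\alpha^2\le\|\operatorname{grad}\bar f\|^2_{L^2}$. So the projection of $f$ onto degrees at most $Cm$ has norm at least $\frac12\|f\|_{L^2}$.

For small $a$ these degrees are below $n/2$, and there the products in (Q3) are at least $e^{-Cm^2/n}$. Apply (Q3) in each coordinate. Since $w$ is at most $2^d$ times the uniform law, this gives the first inequality in \eqref{eq:norms}. By the inequalities of Jensen and Hoeffding, $\sum_{k\notin I}w\phi_f^2\le Ce^{-n/128}\|f\|_{L^2}^2$. For small $a$ and large $J$, the second inequality follows.

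\emph{A packing.} Put $\eta^2=D/N$, so that $\eta^2\le C\lambda^{d/2}e^{-\lambda}$. By \eqref{eq:norms}, for small $a$ the ball $\|f\|_*\le\eta$ lies in the set $\sum_ix_i^2\le CD$. By a volume count, this set is covered by $C^D$ cubes of side $\frac12$.

Let $0<\gamma<1$. The ball contains at least $\gamma^{-D}$ points that are $\gamma\eta$-separated in $\|\cdot\|_*$, and one cube contains at least $(c/\gamma)^D$ of them. Subtract one of these from all of them. We obtain a $\gamma\eta$-separated family $\mathcal F$ with
\[
|\mathcal F|\ge(c/\gamma)^D,\qquad |f|\le\tfrac12\ \text{ and }\ \|f\|_*\le2\eta\quad(f\in\mathcal F).
\]

\emph{Separation of scores.} Let $\bar y_f(k)$ be the conditional mean of $y$ under $(1+f)\pi$, and put
\[
P_f(k)=\int\prod_iy_i^{k_i}(1-y_i)^{n-k_i}(1+f)\,d\pi .
\]
Then
\[
\bar y_{f,i}(k)\,P_f(k)=\big(1-\bar y_{f,i}(k+\mathbf 1_i)\big)P_f(k+\mathbf 1_i),
\]
because both sides are the same integral. For $f,f'\in\mathcal F$, let
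\[
\rho=P_f/P_{f'}=(1+\phi_f)/(1+\phi_{f'})\in[\tfrac13,3].
\]
All conditional means lie in $[\frac14,\frac34]^d$, so the identity gives
\[
|\rho(k+\mathbf 1_i)-\rho(k)|\le C\big(|\bar y_f-\bar y_{f'}|(k)+|\bar y_f-\bar y_{f'}|(k+\mathbf 1_i)\big).
\]

Cut $I$ into at most $D/2$ boxes with sides at most $CJ/m$. By the discrete Poincar\'e inequality, the distance in $L^2(I,w)$ from $\rho$ to the functions that are constant on these boxes is at most
\[
C(J/m)\,\|\bar y_f-\bar y_{f'}\|_{L^2(w)} .
\]
Now $\phi_f-\phi_{f'}=(\rho-1)(1+\phi_{f'})$. So the same bound holds for the distance from $\phi_f-\phi_{f'}$ to a subspace of dimension at most $D/2$, which depends only on $f'$.

Fix $f'$, and consider those $f$ with $\|\bar y_f-\bar y_{f'}\|_{L^2(w)}\le c\gamma\eta m/J$. For them this distance is at most $\gamma\eta/4$. Their projections onto the subspace are then $\gamma\eta/2$-separated and have norm at most $4\eta$. So there are at most $(C/\gamma)^{D/2}$ of them.

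A greedy choice now gives at least $(c/\sqrt\gamma)^D$ members of $\mathcal F$ whose scores are pairwise at distance at least $c\gamma\eta m\sqrt n/J$ in $L^2(M_\pi)$. The constants $c,C$ do not depend on $\gamma$.

\emph{Testing.} For $f\in\mathcal F$, the Kullback--Leibler divergence of the law of the sample from its law under $\pi$ is at most $N\|\phi_f\|^2_{L^2(w)}\le16D$. Fix $\gamma$ sufficiently small. By Fano's inequality, every test between the selected members errs with probability at least $\frac12$ for one of them. Since $M_{(1+f)\pi}\ge M_\pi/2$, we obtain
\[
R\ge c\,\frac{\eta^2m^2n}{J^2}\ge c\,\frac{m^{d+2}}{JN}.
\]
This is \eqref{eq:goal}, and theorem \ref{th:main} is proved. \qed

%=======================================================================
\section{Conclusion}

The General GoM Problem has no exact solution for complete response patterns. The obstruction is exponentially small in the number of measurements, and for measurements in general position an inscribed ellipse gives its exponent. For samples of subexponential size, the limit on accuracy comes from sampling. There the regret vanishes precisely when $N$ outgrows both $J$ and $J^{(K-1)/2}$.

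Three questions remain. Our bounds on the regret leave a gap of $\log^2(e\lambda)$ for $K\ge3$, and a further factor $\lambda$ for $K=2$. The estimator of section \ref{sec:proc} uses a global minimization and a selection by tests, and we do not claim that it can be computed efficiently. Finally, without general position, theorem \ref{th:iter} still gives exponentially small ambiguity for regular models, but we have not determined the exponent.

%=======================================================================
\end{document}
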